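# Low-Degree Learning without Rapid Mixing: Ferromagnets in a Field at All Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-degree algorithm learns constant-depth circuits under product distributions. This guarantee has recently been extended to graphical models, but only under high-temperature conditions that make the Glauber dynamics mix rapidly. We remove this restriction for ferromagnetic Ising models in a positive external field, which may be an arbitrarily small constant. On every graph and at every temperature, Fourier concentration under the uniform distribution implies polynomial approximation under the model, with a polylogarithmic loss in the degree. For models of bounded width the loss is a single logarithm. Consequently, constant-depth circuits are agnostically learnable in quasi-polynomial time under these models, without knowledge of the graph or the couplings, even when the Glauber dynamics needs exponential time to mix.

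## 1 Introduction

Polynomial regression is one of the main tools of computational learning theory. Under the uniform distribution it learns constant-depth circuits (Linial et al., 1993) and monotone functions (Bshouty and Tamon, 1996), and it tolerates arbitrary label noise (Kalai et al., 2008). The analysis uses the Fourier basis, and hence the independence of the input variables.

Kanade and Mossel (2015) asked whether this theory extends to Markov random fields. The basic example is the Ising model on $V=\{1,\dots,n\}$,
$$\mu(x)\propto\exp\Big(\sum_{u<v}\beta_{uv}x_ux_v+\sum_v h_vx_v\Big),\qquad x\in\{\pm1\}^V .$$
It is *ferromagnetic* if all couplings $\beta_{uv}$ are non-negative. Its *width* is $\max_v\sum_u|\beta_{uv}|$.

At high temperature the answer is now known to be positive (Chandrasekaran et al., 2026; Feng et al., 2026). The most general result assumes that the Glauber dynamics has an optimal spectral gap after every pinning of the variables. At low temperature this assumption fails, even without pinning. Yet ferromagnets whose fields share a sign can be sampled efficiently at every temperature (Jerrum and Sinclair, 1993; Chen and Zhang, 2023). This leaves open *whether the low-degree algorithm works at low temperature, where the Glauber dynamics is slow.*

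### 1.1 Main results

We show that it does for all ferromagnets whose fields are bounded below by a positive constant. A *projection* of a function is obtained by fixing some variables and identifying others. The classes mentioned above are closed under projections.

**Theorem 1 (Main Theorem).** *Fix $h>0$, and let $\mu$ be any ferromagnetic Ising model with $h_v\ge h$ for all $v$. If every projection of a bounded function $f$ has Fourier weight at most $\varepsilon$ above degree $D$, then $f$ is approximated under $\mu$, with mean squared error $O(\varepsilon)$, by a polynomial of degree $D\cdot\mathrm{polylog}(n/\varepsilon)$. If $\mu$ has bounded width, degree $O(D\log(n/\varepsilon))$ suffices.*

The first statement places no bound on the maximum degree, the couplings or the width. Our contributions are as follows.

1. In Section 4 we prove Theorem 1. The high-temperature analysis reveals spins, and revealed negative spins can cancel the field. We instead reveal only that certain pairs of spins agree. Every posterior is then a ferromagnet in a positive field, and the last one is a product measure on clusters. We show that a function orthogonal to low-degree polynomials is also nearly orthogonal to functions of low degree in the signs of these clusters.
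2. In Example 9 we give a model covered by Theorem 1 in which a polynomial-size DNF of constant variance violates every dimension-free Poincaré inequality. Thus slow mixing in these models is not confined to rare events.
3. In Section 5 we derive agnostic learners for constant-depth circuits, intersections of halfspaces and monotone functions. We also treat the visible layer of a ferromagnetic Restricted Boltzmann Machine.

## 2 Related Work

The closest work is that of Chandrasekaran et al. (2026). Under a Poincaré inequality for all pinnings, they show that functions orthogonal to low-degree polynomials decay quickly along a localization scheme (Chen and Eldan, 2022). They deduce learning results for a wide range of high-temperature models. This use of localization is theirs, and it builds on Klartag and Putterman (2023). Our Lemma 6 is a version of that argument for Poisson observations. For bounded-width models satisfying their hypothesis, their degree bounds for halfspaces do not depend on $n$ and are better than ours. Our theorem needs no Poincaré inequality.

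Earlier results also assume some form of mixing. Kanade and Mossel (2015) need rapid mixing and further assumptions on the spectrum. The first version of Chandrasekaran et al. (2026) needs strong spatial mixing and polynomial growth. Feng et al. (2026) remove the growth condition on bounded-degree graphs by simulating the Glauber dynamics locally. Non-uniform product distributions were handled by Furst et al. (1991) and Blais et al. (2010), and Lemma 4 is a variant of the reduction in the latter paper.

Several of our tools come from sampling. The process that we use is a continuous-time form of the coupling of Edwards and Sokal (1988). It is closely related to the field dynamics for the random cluster model (Chen and Zhang, 2023) and to its edge-tilting variant (Chen et al., 2026). The coupling in Lemma 3(c) is due to Chen and Zhang (2023), and we include a proof. Comparing a move of one variable with a move of a whole conditionally independent layer is a technique of Ullrich (2014) and Guo et al. (2018). Lemma 7 rests on a comparison of this kind.

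## 3 Preliminaries on Ising Models

Throughout, $0<h\le1$, logarithms are natural, and polynomials are multilinear. We write $\sigma_A=\prod_{u\in A}\sigma_u$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. We use three classical inequalities.

**Theorem 2.** *Let $\sigma$ follow a ferromagnetic Ising model with fields $\kappa_u\ge0$.*

1. *(Griffiths, 1967; Kelly and Sherman, 1968) $\mathbb E\sigma_A\ge0$ for every $A$.*
2. *(Fortuin et al., 1971) Any two non-decreasing functions of $\sigma$ have non-negative covariance.*
3. *(Griffiths et al., 1970) $\partial^2\,\mathbb E\sigma_u/\partial\kappa_v\partial\kappa_w\le0$ for all $u,v,w$.*

**Lemma 3.** *Let $\sigma$ follow a ferromagnetic Ising model with couplings $K_b$, indexed by pairs $b$, and fields $\kappa_w\ge h/2$. Let $|A|,|A'|\le2$. Then*

- *(a) $\sum_w\kappa_w\operatorname{Cov}(\sigma_u,\sigma_w)\le1$ for every $u$;*
- *(b) $|\operatorname{Cov}(\sigma_A,\sigma_{A'})|\le\sum_{u\in A,\,w\in A'}\operatorname{Cov}(\sigma_u,\sigma_w)$;*
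- *(c) $\sum_bK_b|\operatorname{Cov}(\sigma_A,\sigma_b)|\le10/h^2$.*

*Proof.* For (a), let $\phi(\lambda)$ be $\mathbb E\sigma_u$ when the fields are $\lambda\kappa$. By Theorem 2, $\phi$ is concave on $[0,1]$. Since $\phi(0)=0$, the sum in (a) is $\phi'(1)\le\phi(1)\le1$.

For (b) we follow Newman (1980). Let $F=\sum_{u\in A}\sigma_u$ and $F'=\sum_{w\in A'}\sigma_w$. The functions $F\pm\sigma_A$ and $F'\pm\sigma_{A'}$ are non-decreasing. Hence
$$0\le\operatorname{Cov}(F+\sigma_A,F'\pm\sigma_{A'})+\operatorname{Cov}(F-\sigma_A,F'\mp\sigma_{A'})=2\operatorname{Cov}(F,F')\pm2\operatorname{Cov}(\sigma_A,\sigma_{A'}).$$

For (c), let $\theta_w=\tanh\kappa_w\ge\theta:=\tanh(h/2)$, and note that $\theta^{-2}\le5/h^2$. Call $b$ an edge if $K_b>0$. Give each set $F$ of edges the weight
$$\prod_{b\in F}\tanh K_b\ \prod_w\phi_w(\deg_F(w)\bmod 2),$$
where $\phi_w=(1,\theta_w)$ for $w\notin A$ and $\phi_w=(\theta_w,1)$ for $w\in A$. Let $W_A$ be the total weight and $\pi_A$ the resulting distribution. Expanding $e^{Ks}=(1+s\tanh K)\cosh K$ for $s=\pm1$ gives $\mathbb E\sigma_A=W_A/W_\emptyset$. Differentiating in $K_b$,
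$$K_b\operatorname{Cov}(\sigma_A,\sigma_b)=\mathbb E\sigma_A\cdot\frac{2K_b}{\sinh 2K_b}\,\big(\pi_A(b\in F)-\pi_\emptyset(b\in F)\big).$$
The first two factors lie in $[0,1]$. By the triangle inequality, it suffices to couple $\pi_{A_1}$ and $\pi_{A_2}$ with at most $\theta^{-2}$ expected disagreements whenever $A_1$ and $A_2$ differ in one vertex.

We reveal the two samples gradually and maintain the following invariant. The two conditional laws of the unrevealed edges have the form above. Their vertex functions agree, except at one *current* vertex $u$, where the two values of $\phi_u$ are exchanged. An *untested* vertex $w$ has values $\{1,\theta_w\}$, and a *tested* vertex has values $\{1,0\}$. Initially no vertex is tested.

If $u$ is untested, we test it by revealing the parity of its remaining degree in both samples. Let $(r_0,r_1)$ be the law of this parity when $\phi_u$ is replaced by $1$. In either sample, parity $i$ has probability at least $\theta r_i$. So the parities can be coupled to agree with probability at least $\theta$. If they agree, the conditional laws coincide and we complete the samples identically. Otherwise the invariant holds with $u$ tested.

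If $u$ is tested, it has an unrevealed edge $uw$, because both parities are feasible. We reveal this edge independently in the two samples. Including it exchanges the values of $\phi_u$ and also those of $\phi_w$. Thus $u$ stays current if the samples agree on the edge, and $w$ becomes current if they disagree.

The number $M$ of tests is dominated by a geometric variable with parameter $\theta$. Every disagreement is on a distinct edge between two of the $M$ vertices that are eventually tested. So the expected number of disagreements is at most $\mathbb E\binom M2\le\theta^{-2}$. ∎

### 3.1 Projections and Fourier Weight

For $f:\{\pm1\}^n\to[-1,1]$, let $D(f,\varepsilon)$ be the least integer $D\ge1$ such that every projection of $f$ has Fourier weight at most $\varepsilon$ above degree $D$ under the uniform distribution.

Under a product distribution with full support, let $\chi_i=(\sigma_i-\mathbb E\sigma_i)/\sqrt{\operatorname{Var}\sigma_i}$. The products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis, and $\hat F(S)$ denotes the coefficient of $F$ at $\chi_S$.

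**Lemma 4.** *Let $F$ be a projection of $f$ and let $D=D(f,\varepsilon)$. Under any product distribution with full support, $\sum_{|S|>2D}\hat F(S)^2\le2\varepsilon$.*

*Proof.* Draw two independent samples $\sigma^+,\sigma^-$. For $r$ in the cube, let $G(r)$ be the value of $F$ at the point $(\sigma_i^{r_i})_i$. Up to negating variables, $G$ is a projection of $f$, so its uniform Fourier weight above degree $D$ is at most $\varepsilon$.

Write $\chi_i(\sigma_i^{r_i})=\alpha_i+r_i\gamma_i$. The pairs $(\alpha_i,\gamma_i)$ are independent, $\mathbb E\alpha_i=0$, and $\mathbb E\alpha_i^2=\mathbb E\gamma_i^2=1/2$. The coefficient of $G$ at $T$ is $\sum_{S\supseteq T}\hat F(S)\gamma_T\alpha_{S\setminus T}$, and its expected square is $\sum_{S\supseteq T}2^{-|S|}\hat F(S)^2$. Summing over $|T|>D$ gives
$$\sum_S\hat F(S)^2\Pr[\mathrm{Bin}(|S|,1/2)>D]\le\varepsilon .$$
The probability is at least $1/2$ when $|S|>2D$. ∎

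## 4 Revealing Agreements

The precise form of the main theorem is as follows.

**Theorem 1.** *Let $n\ge2$ and $0<\varepsilon\le1/2$, and put $\Lambda=\log(n/\varepsilon)$. Let $\mu$ be a ferromagnetic Ising model on at most $n$ variables with all $h_v\ge h$. Let $f$ take values in $[-1,1]$, and put $D=D(f,\varepsilon)$.*

1. *If $\mu$ has width at most $B$, some polynomial $q$ of degree $O_{B,h}(D\Lambda)$ satisfies $\|f-q\|^2\le4\varepsilon$.*
2. *In general, some polynomial $q$ of degree $O_h(D\Lambda^{3+12/h^2})$ satisfies $\|f-q\|^2\le16\varepsilon$.*

We first describe the process used in the proof. Add a *ghost* vertex $0$ with $x_0=1$. A *bond* is a pair $e=\{u,v\}\subseteq V\cup\{0\}$. Let $x_e=x_ux_v$, and let $a_e=(1+x_e)/2$ indicate that the endpoints agree. Define rates $J_{uv}=2\beta_{uv}$ and $J_{v0}=h_v$ for $u,v\in V$. With $U=\sum_eJ_ea_e$,
$$\mu(x)\propto\exp\Big(U(x)+\tfrac12\sum_vh_vx_v\Big).$$

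Draw $X\sim\mu$. Given $X$, each bond $e$ receives *marks* from an independent Poisson process of rate $J_ea_e(X)$. Let $Y^t$ be the vector of mark counts at time $t\in[0,1]$. With $a^y=\prod_ea_e^{y_e}$ and $0^0=1$,
$$\Pr[Y^t=y]=\prod_e\frac{(tJ_e)^{y_e}}{y_e!}\cdot\mathbb E_\mu[a^ye^{-tU}].\tag{1}$$
Given all marks up to time $t$, the law of $X$ is $\mu_{t,Y^t}$, where
$$\mu_{t,y}\propto\mu\,a^ye^{-tU}.\tag{2}$$

The marked bonds divide $V\cup\{0\}$ into *clusters*. Let $C_0$ be the cluster of the ghost, and call the other clusters *free*. Write $h_C=\sum_{v\in C}h_v$. Let $J(C,C')$ be the total rate between $C$ and $C'$, and let $J(\partial C)$ be the total rate of the bonds leaving $C$, including ghost bonds.

Under $\mu_{t,y}$ the spins in $C_0$ equal $1$, and each free cluster $C$ has a common sign $\sigma_C$. These signs form a ferromagnetic Ising model with couplings and fields
$$K_{CC'}=\tfrac{1-t}2J(C,C'),\qquad \kappa_C=\tfrac12h_C+\tfrac{1-t}2J(C,C_0)\ge\tfrac h2 .\tag{3}$$
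In particular, $p_e:=\mu_{t,y}(a_e)\ge1/2$ by Theorem 2.

Let $B$ be any upper bound on the width of $\mu$, and define
$$\eta(t)=\min\Big\{2+\frac{4B}h,\ \frac{12}{h^2(1-t)}\Big\}.$$

**Lemma 5.** *Under every $\mu_{t,y}$ and for every bond $e$, we have $\sum_bJ_b|\operatorname{Cov}(a_e,a_b)|\le\eta(t)/2$.*

*Proof.* We must show that $\sum_bJ_b|\operatorname{Cov}(x_e,x_b)|\le2\eta(t)$. Each $x_e$ is a product of at most two signs of the model (3). The total rate at $w\in V$ is at most $(1+2B/h)h_w$, and $h_C\le2\kappa_C$. So Lemma 3(a,b) bounds the sum by
$$(1+2B/h)\sum_{u\in e}\sum_{w\in V}h_w\operatorname{Cov}(x_u,x_w)\le4(1+2B/h).$$

Alternatively, group the bonds by the clusters that they join. By (3) and Lemma 3, the sum is at most
$$\frac2{1-t}\Big(\sum_{\{C,C'\}}K_{CC'}|\operatorname{Cov}(x_e,\sigma_C\sigma_{C'})|+\sum_C\kappa_C|\operatorname{Cov}(x_e,\sigma_C)|\Big)\le\frac{2}{1-t}\Big(\frac{10}{h^2}+2\Big)\le\frac{24}{h^2(1-t)}.\qquad∎$$

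Until the end of Lemma 7, fix a function $g$ that is orthogonal in $L_2(\mu)$ to all polynomials of degree at most $k$. Define
$$m_t(y)=\mu_{t,y}(g),\qquad\Phi(t)=\mathbb E\,m_t(Y^t)^2\le\|g\|^2 .$$
Since $m_t(y)$ depends on $y$ only through its support, $\Phi$ is a finite sum of smooth functions.

**Lemma 6.** *For $0<t\le1$,*
$$t\,\Phi'(t)\ge\frac k2\exp\Big(-\int_0^t\eta\Big)\Phi(t).$$

*Proof.* Write $y+e$ for $y$ with one more mark on $e$, and let $\nabla_e\phi(y)=\phi(y+e)-\phi(y)$. Put
$$u_e=\nabla_em,\qquad u_{eb}=\nabla_e\nabla_bm,\qquad p_{eb}=\mu_{t,y}(a_ea_b)=p_e(y)\,p_b(y+e).$$
The measure $\mu_{t,y+e}$ is $\mu_{t,y}$ conditioned on $a_e=1$. Hence $\operatorname{Cov}(g,a_e)=p_eu_e$ under $\mu_{t,y}$, and differentiating (2) gives
$$\partial_tm=-\sum_bJ_bp_bu_b,\qquad\partial_tp_e=-\sum_bJ_b(p_{eb}-p_ep_b).$$

Let $Y=Y^t$. For functions of polynomial growth, (1) gives the identities
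$$\mathbb E[Y_b\,\phi(Y-b)]=tJ_b\,\mathbb E[p_b\phi],\tag{4}$$
$$\frac d{dt}\mathbb E\phi_t(Y^t)=\mathbb E\Big[\partial_t\phi_t+\sum_bJ_bp_b\nabla_b\phi_t\Big].\tag{5}$$
Applying (5) to $m^2$ yields
$$\Phi'=\mathbb E\sum_eJ_ep_eu_e^2.\tag{6}$$

Next apply (5) to $p_eu_e^2$. The coefficient of $J_b$ on the right is
$$-(p_{eb}-p_ep_b)u_e^2-2u_e\big(p_{eb}(u_b+u_{eb})-p_ep_bu_b\big)+p_{eb}(u_e+u_{eb})^2-p_ep_bu_e^2 .$$
This equals $p_{eb}u_{eb}^2-2(p_{eb}-p_ep_b)u_eu_b$. Thus $\Phi''=H-2R$, where
$$H=\mathbb E\sum_{e,b}J_eJ_bp_{eb}u_{eb}^2,\qquad R=\mathbb E\sum_{e,b}J_eJ_b(p_{eb}-p_ep_b)u_eu_b .$$
Lemma 5, together with $2|u_eu_b|\le u_e^2+u_b^2$ and $p_e\ge1/2$, gives $R\le\eta\Phi'$.

Now define
$$\psi(y)=\sum_b\big(y_bu_b(y-b)-tJ_bp_b(y)u_b(y)\big).$$
By (4), $\mathbb E[\phi\psi]=t\sum_eJ_e\mathbb E[p_eu_e\nabla_e\phi]$. Taking $\phi=m$ gives $\mathbb E[m\psi]=t\Phi'$. To take $\phi=\psi$, note that
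$$\nabla_e\psi=u_e+\sum_by_bu_{eb}(y-b)-t\sum_bJ_b\big(p_b(y+e)(u_b+u_{eb})-p_bu_b\big).$$
Using (4) again on the middle term, we get
$$\begin{aligned}\mathbb E\psi^2&=t\Phi'+t^2\,\mathbb E\sum_{e,b}J_eJ_b\big(p_{eb}(u_e+u_{eb})u_{eb}-p_{eb}u_e(u_b+u_{eb})+p_ep_bu_eu_b\big)\\&=t\Phi'+t^2(H-R).\end{aligned}$$
By Cauchy–Schwarz, $(t\Phi')^2\le\Phi\cdot(t\Phi'+t^2\Phi''+t^2\eta\Phi')$. Wherever $\Phi>0$, this says that $N=t\Phi'/\Phi$ satisfies $N'\ge-\eta N$.

Fix $t$. If $\Phi(t)=0$, the lemma follows from (6). Otherwise let $N^*=N(t)\exp(\int_0^t\eta)$. On the largest interval $(t_0,t]\subseteq(0,t]$ where $\Phi>0$, we have $N\le N^*$, and so $\Phi(s)\ge\Phi(t)(s/t)^{N^*}$. By continuity, $t_0=0$.

It remains to show that $\Phi(s)=O(s^{j+1})$ as $s\to0$, where $j=\lfloor k/2\rfloor$. This forces $N^*\ge j+1\ge k/2$. More than $j$ marks occur with probability $O(s^{j+1})$. If $y$ has $r\le j$ marks, it has probability $O(s^r)$, and $g$ is orthogonal to $a^yU^i$ for all $i\le j-r$. Expanding $e^{-sU}$ in (2) then gives $m_s(y)=O(s^{j+1-r})$, which suffices. ∎

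At time $1$ the couplings in (3) vanish. Let $\omega$ record the marks at time $1$ on the non-ghost bonds only, and call its components in $V$ *blocks*. Given $\omega$, the block signs are independent, with
$$\Pr[\sigma_C=-1\mid\omega]=\frac1{1+e^{2h_C}} .$$
For a set $S$ of blocks, let $\hat g_\omega(S)$ be the coefficient of $g$ under this product distribution. Let $h_S=\sum_{C\in S}h_C$ and $s_S=\prod_{C\in S}s_C$, where
$$s_C=\frac{1-e^{-h_C}}{1+e^{h_C}},\qquad\text{so that}\qquad\frac h4e^{-h_C}\le s_C\le e^{-h_C}.\tag{7}$$

**Lemma 7.** *There is $c=c(B,h)>0$ such that*
$$\mathbb E\sum_Ss_S\,\hat g_\omega(S)^2\le e^{1-ck}\|g\|^2 .$$

*Proof.* Condition on $\omega$. Let $z_C$ indicate that some ghost bond at $C$ is marked by time $1$. The pairs $(\sigma_C,z_C)$ are independent, and $\mu_{1,Y^1}$ is the law of $X$ given $\omega$ and $z$. Since $z_C=1$ implies $\sigma_C=1$, the squared correlation of these two binary variables is
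$$\mathbb E\big[\mathbb E[\chi_C\mid z_C]^2\big]=\Pr[z_C=1\mid\sigma_C=1]\,\Pr[\sigma_C=-1\mid z_C=0]=s_C .$$
Hence the left side of the lemma equals $\Phi(1)$. Also,
$$\operatorname{Var}(\sigma_C\mid z_C)\le\frac4{1+e^{h_C}}\le\frac{8s_C}h .$$

We now bound $\Phi'(1)$. For a non-empty set $T$ of blocks, let
$$c_T=\mathbb E\Big[g\prod_{C\in T}(\sigma_C-\mathbb E[\sigma_C\mid z_C])\,\Big|\,\omega,z\Big]=\sum_{S\supseteq T}\hat g_\omega(S)\prod_{C\in T}\frac{\operatorname{Var}(\sigma_C\mid z_C)}{\sqrt{\operatorname{Var}\sigma_C}}\prod_{C\in S\setminus T}\mathbb E[\chi_C\mid z_C].$$
The summands are orthogonal, and $\mathbb E\operatorname{Var}(\sigma_C\mid z_C)\le\operatorname{Var}\sigma_C$. Therefore
$$\mathbb E[c_T^2\mid\omega]\le(8/h)^{|T|}\sum_{S\supseteq T}s_S\,\hat g_\omega(S)^2 .$$

Under $\mu_{1,Y^1}$ we have $p_eu_e^2=\operatorname{Cov}(g,a_e)^2/p_e\le\operatorname{Cov}(g,x_e)^2/2$. The last covariance is zero for a bond inside a block, and it equals $c_{\{C\}}$ for a ghost bond at $C$. For a bond between blocks $C$ and $C'$, its absolute value is at most $|c_{\{C\}}|+|c_{\{C'\}}|+|c_{\{C,C'\}}|$. In all cases,
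$$\mathbb E[p_eu_e^2\mid\omega]\le\frac{144}{h^2}\sum_Ss_S\,\hat g_\omega(S)^2\cdot|\{C\in S:e\text{ leaves }C\}| .$$
Since $J(\partial C)\le(1+2B/h)h_C$, equation (6) gives
$$\Phi'(1)\le M\,\mathbb E\sum_Sh_Ss_S\,\hat g_\omega(S)^2,\qquad M=\frac{144}{h^2}\Big(1+\frac{2B}h\Big).$$

Let $c=e^{-2-4B/h}/(4M)$. By Lemma 6, $\Phi'(1)\ge2ckM\,\Phi(1)$. Split the last sum according to whether $h_S\le ck$, and use $s_S\le e^{-h_S}$. This gives
$$2ck\,\Phi(1)\le ck\,\Phi(1)+\|g\|^2\sup_{r\ge ck}re^{-r}.$$
If $ck\ge1$, it follows that $\Phi(1)\le e^{-ck}\|g\|^2$. If $ck<1$, the claim follows from $\Phi(1)\le\|g\|^2$. ∎

Lemma 7 will give the first part of Theorem 1. For the second part we stop the process shortly before time $1$. The next lemma shows that the posterior then typically has small width, whatever the width of $\mu$.

**Lemma 8.** *Let $1/2\le t\le1$ and $L>0$. With probability at least $1-ne^{-hL/64}$, every free cluster $C$ of $Y^t$ has $J(\partial C)\le L$.*

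*Proof.* Fix the counts on all bonds other than $e$, and extend them to $y$ by setting $y_e=0$. By (1) and Jensen's inequality, the conditional probability that $e$ is unmarked is
$$\frac1{\mu_{t,y}(e^{tJ_ea_e})}\le e^{-tJ_ep_e}\le\rho_e:=e^{-J_e/4}.$$

Explore the cluster of a vertex $v$ by repeatedly examining a new bond that leaves the current set, and stop if the ghost is reached. Let $\alpha=h/16$. Give each examined bond a factor as follows.

- A ghost bond gets $\rho_e^{-1}$ if it is unmarked, and $0$ if it is marked.
- Any other bond gets $\rho_e^{-\alpha}$ if it is unmarked, and $1-\alpha$ if it is marked.

By concavity, $\rho^{1-\alpha}+(1-\rho)(1-\alpha)\le1$ for $0\le\rho\le1$. So every factor has conditional mean at most $1$, and their product has mean at most $1$.

Suppose that the cluster $C$ of $v$ is free. Then all bonds leaving $C$ are examined and found unmarked, and exactly $|C|-1$ examined bonds are marked. Since $1-\alpha\ge e^{-2\alpha}$ and $2\alpha|C|\le h_C/8$, the product is at least
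$$\exp\Big(\frac{h_C}4+\frac\alpha4\big(J(\partial C)-h_C\big)-2\alpha|C|\Big)\ge e^{hJ(\partial C)/64}.$$
Markov's inequality and a union bound over $v$ finish the proof. ∎

*Proof of Theorem 1.* Let $q$ be the orthogonal projection of $f$ onto the polynomials of degree at most $k$, and let $g=f-q$. Then Lemmas 6 and 7 apply to $g$, and $\|g\|^2=\mathbb E_\mu[fg]$.

*Part 1.* We have
$$\mathbb E_\mu[fg]=\mathbb E\sum_S\hat f_\omega(S)\,\hat g_\omega(S).$$
Call $S$ *small* if $|S|\le2D$ and $h_C\le\Lambda$ for all $C\in S$.

Given $\omega$, the function $f$ of the block signs is a projection of $f$. By Lemma 4, its weight on sets with $|S|>2D$ is at most $2\varepsilon$. Its weight on sets containing a given block $C$ is at most $\operatorname{Var}\sigma_C\le4e^{-2h_C}$. So the weight on all sets that are not small is at most $2\varepsilon+4ne^{-2\Lambda}\le3\varepsilon$.

By (7), every small set has $s_S\ge(he^{-\Lambda}/4)^{2D}$. Cauchy–Schwarz and Lemma 7 now give
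$$\|g\|^2\le\Big(\sqrt{3\varepsilon}+(4e^\Lambda/h)^De^{(1-ck)/2}\Big)\|g\| .$$
For a suitable $k=O_{B,h}(D\Lambda)$, the bracket is at most $2\sqrt\varepsilon$.

*Part 2.* Let
$$L=64\Lambda/h,\qquad\delta=1/L,\qquad t_1=1-\delta,\qquad t_2=1-\delta/2 .$$
Call $y=Y^{t_1}$ *good* if every free cluster has $J(\partial C)\le L$. By Lemma 8, $y$ is good with probability at least $1-\varepsilon$.

Fix a good $y$, and let $\nu$ be the law of the cluster signs under $\mu_{t_1,y}$. By (3), $\nu$ has width at most $1/2$ and fields in $[h/2,(L+1)/2]$. Part 1 applies to $\nu$ and to the corresponding projection of $f$. It gives a polynomial $q_y$ in the signs, of degree at most $k'=O_h(D\Lambda)$, with $\mathbb E_\nu(f-q_y)^2\le4\varepsilon$. Since $q_y$ is an orthogonal projection, $\mathbb E_\nu|q_y|\le1$.

We need a crude bound on $q_y$ outside the cube. Under $\nu$, each sign takes each value with probability at least $e^{-L-2}/2$ given the others. Thus, given the signs outside a set $S$, the law of the signs in $S$ is at least $e^{-(L+2)|S|}$ times the uniform law. The mixed derivative $\partial_Sq_y$ is the uniform average of $\sigma_Sq_y$ over the signs in $S$. Hence $\mathbb E_\nu|\partial_Sq_y|\le e^{(L+2)|S|}$.

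Now average Taylor's formula
$$q_y(\xi)=\sum_{|S|\le k'}\partial_Sq_y(\sigma)\prod_{C\in S}(\xi_C-\sigma_C)$$
over $\sigma\sim\nu$. Whenever all $\xi_C\in[-1,8L/h-1]$, we get
$$|q_y(\xi)|\le Q:=\big(1+8nLe^{L+2}/h\big)^{k'}=e^{O_h(D\Lambda^2)}.\tag{8}$$

Let $z_C$ indicate that a ghost bond at $C$ is marked during $(t_1,t_2]$, and set
$$\xi_C=\frac{2z_C}{1-e^{-\delta h_C/2}}-1 .$$
The denominator is at least $\delta h/4$, so (8) applies. Given $X$ and $y$, the $\xi_C$ are independent with means $\sigma_C$. By multilinearity, $q_y(\xi)$ is an unbiased estimate of $q_y(\sigma)$. It is also determined by the marks up to time $t_2$. Averaging over $y$ as well, we obtain
$$\big|\mathbb E[\mathbf 1_{\rm good}\,g(X)\,q_y(\sigma)]\big|=\big|\mathbb E[\mathbf 1_{\rm good}\,m_{t_2}(Y^{t_2})\,q_y(\xi)]\big|\le Q\sqrt{\Phi(t_2)} .$$
The event that $y$ is not good contributes at most $\sqrt\varepsilon\|g\|$ to $\mathbb E[fg]$. The error $f-q_y$ contributes at most $2\sqrt\varepsilon\|g\|$. Therefore
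$$\|g\|^2\le3\sqrt\varepsilon\,\|g\|+Q\sqrt{\Phi(t_2)} .$$

Finally, Lemma 6 gives $\Phi'(t)\ge\frac k2(1-t)^{12/h^2}\Phi(t)$, with no dependence on the width. Integrating from $t_2$ to $1-\delta/4$,
$$\Phi(t_2)\le\exp\Big(-\frac k2(\delta/4)^{1+12/h^2}\Big)\|g\|^2 .$$
For a suitable $k=O_h(D\Lambda^{3+12/h^2})$, we get $Q\sqrt{\Phi(t_2)}\le\sqrt\varepsilon\|g\|$. Hence $\|g\|\le4\sqrt\varepsilon$. ∎

*Remark.* Negating variables changes neither polynomial degree nor circuit size. So the consequences for circuits also hold when all fields are at most $-h$, and for any model that can be brought to our form by negating some variables.

The next example shows that Theorem 1 applies where the Poincaré inequality fails, and that the failure can be witnessed by a function that we wish to learn.

**Example 9.** Take a clique on an odd number $r$ of vertices, with couplings $8/r$ and fields $h$. A configuration with $M=\sum_vx_v$ has weight $e^{4M^2/r+hM}$. Let $p=\Pr[M<0]\le1/2$. The all-minus configuration has weight at least $e^{3r}$, while the configurations with $|M|=1$ have total weight at most $2^re^5$. Thus
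$$\Pr[|M|=1]\le e^{5-2r}p .$$
By the conductance bound, the Glauber dynamics has relaxation time $e^{\Omega(r)}$.

Comparing $x$ with $-x$ gives $p\ge e^{-2hr}/2$ and $\Pr[M\le-r/2]\le e^{-hr}$. Also $\Pr[-r/2<M<0]\le2^re^{-3r}$. So $p=e^{-\Theta(r)}$ for fixed $h$.

Now take $\lceil1/p\rceil$ disjoint cliques, so that $r=\Theta(\log n)$. Let $f$ indicate that some clique has $M<0$. Then $f$ is a DNF of polynomial size, and $\operatorname{Var}f=\Omega(1)$. A spin can affect $f$ only if its clique has $|M|=1$. Hence
$$\sum_v\mathbb E\operatorname{Var}(f\mid x_{V\setminus\{v\}})\le2re^{5-2r}=n^{-\Omega(1)} .$$
Nevertheless the model has width at most $8$, and the first part of Theorem 1 applies.

## 5 Ferromagnetic Distributions in Machine Learning

### 5.1 Agnostic Learning

An agnostic learner receives independent pairs $(x,\ell)$, where $x\sim\mu$ and the label $\ell\in\{\pm1\}$ may depend on $x$ arbitrarily. Let $\mathrm{opt}$ be the least error of a function in the target class. Suppose that every function in the class is within $\varepsilon$ in $L_2(\mu)$ of a polynomial of degree $k$. Then $L_1$ polynomial regression achieves error $\mathrm{opt}+O(\varepsilon)$ with probability $0.99$, in time $\mathrm{poly}(n^k,1/\varepsilon)$ (Kalai et al., 2008).

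The following classes are closed under projections, and their Fourier tails under the uniform distribution are known.

| Class | Bound on $D(f,\varepsilon^2)$ | Source |
|---|---|---|
| Circuits of depth $d$ and size $s$ | $O(\log s)^{d-1}\log(1/\varepsilon)$ | Tal (2017) |
| Intersections of $m$ halfspaces | $O(\varepsilon^{-4}\log 2m)$ | Kane (2014) |
| Monotone functions | $O(\varepsilon^{-2}\sqrt n)$ | Bshouty and Tamon (1996) |

Applying Theorem 1 with accuracy of order $\varepsilon^2$ gives the following.

**Corollary 10.** *Let $\mu$ be an unknown ferromagnetic Ising model with all fields at least $h$. Let $D$ be the bound in the table for one of the three classes. Then that class is agnostically learnable under $\mu$, to error $\mathrm{opt}+\varepsilon$, in time $n^{k}$ with*
$$k=O_h\big(D\log^{3+12/h^2}(n/\varepsilon)\big).$$
*If $\mu$ has width at most $B$, one can take $k=O_{B,h}(D\log(n/\varepsilon))$.*

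In particular, circuits of constant depth and polynomial size are learnable in quasi-polynomial time at every temperature.

For bounded width, constant depth and small constant $\varepsilon$, the degree bound for circuits is optimal up to the factor $\log n$. Indeed, such circuits compute the parity of $r=\Omega(\log s)^{d-1}$ bits, provided that $n\ge r$. With zero couplings and fields $h$, the weight of this parity is distributed over the degrees as $\mathrm{Bin}(r,1-\tanh^2h)$. So degree $\Omega(r)$ is necessary.

### 5.2 Restricted Boltzmann Machines

Consider a Restricted Boltzmann Machine with $n$ units taking values $\pm1$, non-negative weights, and biases at least $h$. Suppose that the examples come from its visible layer. Theorem 1 applies to the joint law of the two layers. It approximates a function $f$ of the visible units by a polynomial $q$, of some degree $k$, in all units.

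By Jensen's inequality, the conditional expectation of $q$ given the visible layer approximates $f$ at least as well. The hidden units are independent given that layer. If each has at most $r\ge1$ neighbours, this conditional expectation has degree at most $rk$. So Corollary 10 holds for the visible layer with the exponent multiplied by $r$.

If the machine is known, no bound on $r$ is needed. The learner samples the hidden layer for each example and runs the regression on both layers. This leaves $\mathrm{opt}$ unchanged and yields a randomized hypothesis.

## 6 Concluding Remarks

Under ferromagnetic Ising models in a constant positive field, the low-degree algorithm retains its uniform-distribution guarantees up to a polylogarithmic factor in the degree. This holds on all graphs and at all temperatures.

Our bounds deteriorate rapidly as $h\to0$, and we prove nothing at zero field or for fields of both signs. It is also open whether the logarithmic factors in Theorem 1 can be removed. That would improve the running time for halfspaces at fixed accuracy from quasi-polynomial to polynomial.
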